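# Linear Proximal Methods Are Optimal among All Bit-Limited Protocols for High-Dimensional Constrained Nonsmooth Composite Optimization over Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard lower bounds on the number of rounds in decentralized convex optimization confine the agents to oracles or to linear spans. We remove this restriction: agents know their own data completely, compute without limit and may randomize, and only the message length is bounded. We consider constrained nonsmooth composite convex problems in $\mathbb R^n$ with bounded solution and multipliers, under any fixed communication schedule known in advance. If the message length is superlinear and subexponential in $n$, then as $n\to\infty$ the minimax penalized objective error tends to the value of a semidefinite program. A linear method with one exact proximal step per agent and round comes arbitrarily close to this value. When the agents hold only affine equality constraints, the same is true, with a second program, for messages of $o(n^2)$ bits and outputs of bounded norm. Both upper limits on the message length are sharp. We also show that the classical lower bound for strongly convex quadratics holds, in sufficiently high dimension, for every protocol with messages of $o(n^2)$ bits.

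## 1. Introduction

In decentralized optimization, agents with private costs and constraints seek a common minimizer by exchanging messages. Most algorithms alternate local gradient or proximal steps with linear combinations of received vectors [1–3]. Feng et al. [1], building on [2], give such an algorithm for composite costs with private affine and box constraints. They report an $O(1/k)$ rate and ask for accelerated protocols and for methods that cope with latency. We study how much any protocol can gain, whatever its form.

The existing answers restrict the algorithm. Arjevani and Shamir [4] and Scaman et al. [5,6] prove multi-round lower bounds for methods whose iterates stay in a span generated by local operations. Without that assumption, [4] treats a single round. Random rotations remove the span assumption but keep oracle access [7,8]. Recent work on affine constraints, stochastic problems and time-varying networks also uses oracle or span models [9–11].

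An agent, however, knows its own constraint $A_ix=b_i$. It can send sketches, preconditioners or any other summary of it, and an oracle bound does not exclude that these help. Communication complexity does allow arbitrary messages. It has been used to bound the total number of bits [12,13] and the rounds needed for exact low-dimensional linear programming [14]. To our knowledge, it has not determined the error attainable in a prescribed number of rounds.

Our contributions are as follows.

1. For every fixed, known schedule, including directed, time-varying and delayed ones, we determine the high-dimensional minimax error over all randomized protocols with superlinear, subexponential messages (Theorems 1 and 2). The class consists of convex problems with bounded solution and multipliers. No protocol improves on linear proximal methods, even by a constant factor. The lower bound needs only polynomial dimension.
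2. For private affine constraints alone, we obtain the exact error over protocols with $o(n^2)$-bit messages and bounded output, as $n\to\infty$ (Theorems 1 and 3).
3. We deduce that, in sufficiently high dimension, the $\Omega(1/T)$ bound and the strongly convex bound of [4–6] need no oracle or span assumption (Section 5). For the second bound the costs are quadratic and messages have $o(n^2)$ bits.

The semidefinite program, and the extraction of an algorithm from its multipliers, follow the performance estimation method [15,16]. Maxima of linear forms are the classical hard functions [17]. Hiding an instance among decoys is an idea from pointer chasing [18] and query-to-communication lifting [19]. Our main step is a simulation of arbitrary protocols by causal ones. It allows the data of different agents to be correlated, so it applies to every feasible point of the program and loses no constant.

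**Organization:** Section 2 fixes the model, and Section 3 derives the algorithm. Section 4 proves the matching bounds. Section 5 gives explicit rates, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Schedules and Notations

There are $m$ agents and $T\ge1$ rounds. The *step* $(i,t)$, $1\le t\le T+1$, is the local computation of agent $i$ after $t-1$ rounds. A *schedule* is a set of arcs $(j,s)\to(i,t)$ with $s<t$, each carrying one message. Let $\preceq$ be the partial order generated by these arcs and by $(i,t)\to(i,t+1)$.

Agent 1 reports the answer at step $(1,T+1)$. Only the steps in $\mathcal P=\{a:a\preceq(1,T+1)\}$ can influence it. Those of agent $i$ are $(i,1),\dots,(i,T_i)$.

Norms are Euclidean or operator norms. A Gaussian vector or matrix has independent $N(0,1)$ entries unless stated otherwise. A sequence of events indexed by $n$ is *rare* if, for some $\eta>0$, its probability is at most $e^{-\eta n}$ for all large $n$. We use three standard facts [20,21].

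- **(F1)** For $0<\epsilon\le1$, the unit ball and unit sphere of a $k$-dimensional normed space have $\epsilon$-nets with at most $(3/\epsilon)^k$ points.
- **(F2)** With probability at least $1-2e^{-s^2/2}$, all singular values of a Gaussian $n\times k$ matrix, $k\le n$, lie within $\sqrt k+s$ of $\sqrt n$.
- **(F3)** A 1-Lipschitz function of a uniform unit vector in $\mathbb R^q$ exceeds its mean by $s$ with probability at most $2e^{-c_0qs^2}$, where $c_0>0$ is absolute.

### 2.2. Decentralized Optimization Problem

As in [1], the problem is

$$\min_{x\in\mathbb R^n}\ \sum_{i=1}^m f_i(x)+g_i(x)\quad\text{s.t.}\quad x\in\mathcal A_i\cap\Omega_i,\ \ i=1,\dots,m,\tag{1}$$

where $\mathcal A_i=\{x:A_ix=b_i\}$ and $\Omega_i$ is closed and convex. Let $\psi_i$ equal $f_i+g_i$ on $\mathcal A_i\cap\Omega_i$ and $+\infty$ elsewhere. Fix $R,M_1,\dots,M_m>0$ and put $\bar M=\sum_iM_i$.

**Assumption 1.**

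(i) *Each $\psi_i$ is proper, closed and convex.*

(ii) *There are $x^*$ and $s_i\in\partial\psi_i(x^*)$ with $\sum_is_i=0$, $\|x^*\|\le R$ and $\|s_i\|\le M_i$.*

(iii) *The schedule, $R$ and the $M_i$ are known to all agents, and $T_i\ge1$ for all $i$.*

We measure the error by

$$\operatorname{err}(x)=\sum_i\big(F_i(x)-\psi_i(x^*)\big),\qquad F_i(x)=\inf_{x_i}\big\{\psi_i(x_i)+M_i\|x-x_i\|\big\}.\tag{2}$$

This is the objective gap at locally feasible points $x_i$, plus a penalty for their disagreement with $x$. Assumption 1 gives $F_i(x)\ge\psi_i(x^*)+\langle s_i,x-x^*\rangle$. Hence $F_i$ is finite, convex and $M_i$-Lipschitz, $F_i(x^*)=\psi_i(x^*)$, and $\operatorname{err}\ge0$. If $\psi_i$ is itself $M_i$-Lipschitz, then $F_i=\psi_i$.

An instance is *affine* if $f_i=g_i=0$ and $\Omega_i=\mathbb R^n$. In that case $\operatorname{err}(x)=\sum_iM_i\operatorname{dist}(x,\mathcal A_i)$.

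**Definition 1.** *In an $S$-bit protocol, $S\ge1$, every message is a string of at most $S$ bits. It is an arbitrary measurable function of the sender's complete data, the messages it has received, and a shared random seed. The output $\hat x\in\mathbb R^n$ is such a function of agent 1's information.*

Let $\mathcal E_n(S)$ be the infimum, over $S$-bit protocols, of the supremum of $\mathbb E\operatorname{err}(\hat x)$ over all instances satisfying Assumption 1.

## 3. Algorithm Development

Take vectors $z$, $u_a$ $(a\in\mathcal P)$ and $v_1,\dots,v_m$ in a Euclidean space of any dimension, and reals $c_i$. Write $v=\sum_iv_i$, and put $u_{i,0}=0$ and $u_{i,t}=v_i$ for $t>T_i$. Define $\vartheta$ as the maximum of $-\sum_ic_i$ subject to

$$\|z\|^2\le R^2,\qquad \|v_i\|^2\le M_i^2,\tag{3a}$$

$$\langle u_a-v_i,u_{a'}\rangle=0\qquad(a'\preceq a=(i,t)\in\mathcal P),\tag{3b}$$

$$\langle v,u_a\rangle=0\qquad(a\in\mathcal P),\tag{3c}$$

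$$\langle u_{i,t},z\rangle\le c_i\qquad(1\le t\le T_i+1).\tag{3d}$$

Define $\vartheta_{\rm aff}$ in the same way with equality in (3d). Both are semidefinite programs in the Gram matrix of the vectors, and $0\le\vartheta_{\rm aff}\le\vartheta\le R\bar M$. Informally, $u_a$ is the subgradient found at step $a$, $v_i$ is a subgradient at the output, and $z$ is the solution.

Attach multipliers $\alpha_0,\alpha_i\ge0$ to (3a), $h_{aa'}$ to (3b), $\omega_a$ to (3c) and $\lambda_{i,t}$ to (3d). The $\lambda_{i,t}$ are nonnegative for $\vartheta$ and free for $\vartheta_{\rm aff}$. The Lagrangian is bounded in $c_i$ only if $\sum_{t=1}^{T_i+1}\lambda_{i,t}=1$. It then equals $\alpha_0R^2+\sum_i\alpha_iM_i^2+\mathcal Q$, where

$$\begin{aligned}\mathcal Q={}&\sum_{a=(i,t)\in\mathcal P}\Big\langle u_a-v_i,\sum_{a'\preceq a}h_{aa'}u_{a'}\Big\rangle+\Big\langle v,\sum_{a\in\mathcal P}\omega_au_a\Big\rangle\\&-\sum_{i}\sum_{t=1}^{T_i+1}\lambda_{i,t}\langle u_{i,t},z\rangle-\alpha_0\|z\|^2-\sum_i\alpha_i\|v_i\|^2.\end{aligned}\tag{4}$$

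**Lemma 1.** *Both maxima are attained. For every $\epsilon>0$ there are multipliers such that $\mathcal Q$ is negative definite, $\sum_t\lambda_{i,t}=1$, all $\lambda_{i,t}>0$, and $\alpha_0R^2+\sum_i\alpha_iM_i^2<\vartheta+\epsilon$. The same holds for $\vartheta_{\rm aff}$ with $\lambda_{i,t}\ne0$ in place of $\lambda_{i,t}>0$.*

**Proof.** The programs are feasible. Take $\lambda_{i,t}=1/(T_i+1)$, $h_{aa}=-1$, all other $h_{aa'}$ and all $\omega_a$ zero, and all $\alpha$'s large. This is a strictly feasible dual point. By Slater's theorem there is no duality gap and the maxima are attained. Mix a nearly optimal dual point with a small positive weight of this one. In the affine case, avoid the finitely many weights that make some $\lambda_{i,t}$ vanish. $\square$

Negative definiteness gives $h_{aa}<0$. Set $\gamma_a=-h_{aa}/\lambda_a$, which is positive in the general case and nonzero in the affine case.

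---

**Algorithm 1.** The linear proximal method

**Initialization:** Compute multipliers as in Lemma 1.

**For** each step $a=(i,t)\in\mathcal P$, in order of $t$, agent $i$ computes

$$\bar x_a=\frac1{\lambda_a}\sum_{a'\prec a}h_{aa'}u_{a'},\qquad x_a=\operatorname{prox}_{\gamma_aF_i}(\bar x_a),\qquad u_a=\frac{\bar x_a-x_a}{\gamma_a},$$

and sends $(u_{a'})_{a'\preceq a}$ along its outgoing arcs. In the *affine variant*, $x_a$ is the projection of $\bar x_a$ onto $\mathcal A_i$.

**Output:** $\hat x=\sum_{a\in\mathcal P}\omega_au_a$.

---

The coefficients depend on the whole schedule, unlike the local stepsizes of [1]. They do not depend on $n$ or on the instance.

## 4. Convergence and Optimality Analysis

### 4.1. The Error of Algorithm 1

**Theorem 1.** *Under Assumption 1, Algorithm 1 has $\operatorname{err}(\hat x)<\vartheta+\epsilon$ in every dimension. On affine instances, the affine variant has $\operatorname{err}(\hat x)<\vartheta_{\rm aff}+\epsilon$. Both bounds can be met with $Cn$-bit messages and $\|\hat x\|\le C$, where $C$ depends only on the schedule, $R$, the $M_i$ and $\epsilon$.*

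**Proof.** By construction $\lambda_ax_a=\sum_{a'\preceq a}h_{aa'}u_{a'}$. Evaluate (4) at the computed $u_a$, at $z=x^*$, and at any $v_i\in\partial F_i(\hat x)$. The inequality $\mathcal Q\le0$ becomes

$$\sum_i\Big(\lambda_{i,T_i+1}\big[\langle v_i,\hat x-x^*\rangle\big]+\sum_{t\le T_i}\lambda_{i,t}\big[\langle v_i,\hat x-x_{i,t}\rangle+\langle u_{i,t},x_{i,t}-x^*\rangle\big]\Big)\le\alpha_0\|x^*\|^2+\sum_i\alpha_i\|v_i\|^2.$$

In the general case $u_{i,t}\in\partial F_i(x_{i,t})$, so each square bracket is at least $F_i(\hat x)-F_i(x^*)$. In the affine case $u_{i,t}$ and $v_i$ are normal to $\mathcal A_i$, and each bracket equals $M_i\operatorname{dist}(\hat x,\mathcal A_i)$. The weights of each agent sum to one and $\|v_i\|\le M_i$, so Lemma 1 gives both bounds.

The map $\bar x_a\mapsto u_a$ is $|\gamma_a|^{-1}$-Lipschitz. Moreover, $\|u_a\|\le M_i$ in the general case and $\|u_a\|\le(\|\bar x_a\|+R)/|\gamma_a|$ in the affine case. Thus all vectors are bounded independently of $n$ and of the instance. Rounding each $u_a$ to a fine net costs $O(n)$ bits by (F1) and changes $\hat x$ arbitrarily little. Since $\operatorname{err}$ is $\bar M$-Lipschitz, the bounds persist. $\square$

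### 4.2. Random Instances and Causal Simulation

Let $H\ge T+2$. A *frame* is a family of vectors $e_{i,t}\in\mathbb R^N$, $1\le i\le m$, $1\le t\le H$, that is orthonormal for each fixed $i$ and satisfies

$$e_{i,s}\perp e_{a'}\qquad\text{whenever } a'\preceq(i,t)\in\mathcal P\text{ and }s>t.\tag{5}$$

Put $\mathcal F=\operatorname{span}\{e_a:a\in\mathcal P\}$.

**Lemma 2.** *Every feasible point of (3) admits a frame with $H=T+2$ and $N\le2mH+1$, and numbers $\ell_{i,t}\ge0$, such that $u_{i,t}=\sum_{s\le t}\ell_{i,s}e_{i,s}$ and $v\perp\mathcal F$. If (3d) holds with equality, then $e_{i,t}\perp z$ for $t\ge2$.*

**Proof.** Write $u_{i,t}-u_{i,t-1}=\ell_{i,t}e_{i,t}$ with $\|e_{i,t}\|=1$. When the difference vanishes, let $e_{i,t}$ be a new direction orthogonal to everything else. By (3b), for $s\ge t$ the vector $v_i-u_{i,s}$ is orthogonal to all $u_{a'}$ with $a'\preceq(i,t)$. Taking differences gives (5) and orthonormality. The remaining claims follow from (3c) and (3d). $\square$

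Fix a frame. Let $G$ be a Gaussian $n\times N$ matrix, and put $J=G/\sqrt n$ and $Y_{i,t}=Ge_{i,t}$. For each $i$, the vectors $Y_{i,1},\dots,Y_{i,H}$ are independent and Gaussian. We hide them in the data $L_i$ of agent $i$ in one of two ways, and define *secrets* $W_{i,t}$. All auxiliary random choices are independent of each other and of $G$.

**Tree data.** Take the complete $q$-ary tree with levels $1,\dots,H$. Choose uniform indices $\iota_{i,t}\in\{1,\dots,q\}$. The *planted path* starts at the root and enters level $t\ge2$ through child $\iota_{i,t}$. Label its nodes $Y_{i,1},\dots,Y_{i,H}$, and give all other nodes independent Gaussian labels. Let $L_i$ be the labelled tree and $W_{i,t}=(Y_{i,t},\iota_{i,t})$. For a single agent, the labels are i.i.d. and independent of the path.

**Matrix data.** Let $q=\lceil\delta n\rceil$ for a fixed $\delta\in(0,1)$. Put $L_{i,1}=Y_{i,1}$ and, for $t\ge2$,

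$$L_{i,t}=Y_{i,t}\theta_{i,t}^\top+Z_{i,t}(I-\theta_{i,t}\theta_{i,t}^\top),\tag{6}$$

where $\theta_{i,t}$ is a uniform unit vector in $\mathbb R^q$ and $Z_{i,t}$ is a Gaussian $n\times q$ matrix. Let $L_i=(L_{i,t})_t$ and $W_{i,t}=Y_{i,t}$. For a single agent, the $L_{i,t}$ are independent Gaussian matrices, independent of the $\theta_{i,t}$, and $Y_{i,t}=L_{i,t}\theta_{i,t}$ for $t\ge2$.

In both cases the $L_i$ are conditionally independent given $(G,W)$, and the conditional law of $L_i$ depends only on $W_i=(W_{i,t})_t$.

The local problem of agent $i$ will be a function of $L_i$. Its distribution will not depend on the seed, so we may fix the seed and consider deterministic protocols. We extend a protocol arbitrarily to inputs outside the problem class.

Let $\pi_a$ be the tuple of messages sent at step $a$. At the last step, let $\pi_{1,T+1}=\xi$ be a point of an $\epsilon$-net of the unit sphere nearest to $\hat x/\|\hat x\|$, or any point of the net if $\hat x=0$. Each $\pi_a$ takes at most $K$ values, where

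$$\ln K=O\big(mTS+n\ln(3/\epsilon)\big).$$

For $a=(i,t)$ we have $\pi_a=\phi_a(L_i,\pi_{\prec a})$ for some function $\phi_a$. For a fixed candidate transcript $\pi$, define

$$\chi_{i,t}=\prod_{s\le t}\mathbf 1\big\{\pi_{i,s}=\phi_{i,s}(L_i,\pi_{\prec(i,s)})\big\},\qquad p_{i,t}^s=\mathbb E[\chi_{i,t}\mid W_{i,\le s}],$$

with $\chi_{i,0}=1$. Summing $p^s_{i,t}$ over $\pi_{i,t}$ gives $p^s_{i,t-1}$. Hence there is a probability distribution $\sigma_{i,t}$ for $\pi_{i,t}$, depending only on $\pi_{\prec(i,t)}$ and $W_{i,\le t}$, such that

$$p^t_{i,t}=\sigma_{i,t}\,p^t_{i,t-1}.\tag{7}$$

When $p^t_{i,t-1}=0$, take it uniform.

Let $\mathbb P$ be the true law. Define the *causal law* $\mathbb Q$ by drawing $(G,W)$ as before and then drawing the $\pi_a$ successively from the $\sigma_a$. The transcript equals $\pi$ exactly when all $\chi_{i,T_i}=1$. Therefore

$$\mathbb P(\pi\mid G,W)=\prod_ip^H_{i,T_i},\qquad\mathbb Q(\pi\mid G,W)=\prod_{a\in\mathcal P}\sigma_a.\tag{8}$$

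Under $\mathbb Q$, the partial transcript $\pi_{\preceq a}$ uses only the secrets $W_{a'}$ with $a'\preceq a$. The restrictions of $G$ to orthogonal subspaces are independent. With (5), this gives two properties of $\mathbb Q$.

- **(Q1)** $W_{i,>t}$ is independent of $(\pi_{\preceq(i,t)},W_{i,\le t})$.
- **(Q2)** The restriction of $G$ to $\mathcal F^\perp$ is independent of $\xi$.

Property (Q2) plays the role of the span assumption. It remains to transfer it from $\mathbb Q$ to $\mathbb P$.

### 4.3. General Problems

**Lemma 3.** *Let $0<\epsilon\le1/2$ and $\epsilon_1=\epsilon/|\mathcal P|$. Use tree data with $q=\lceil2H\epsilon_1^{-4}\ln(2K/\epsilon_1)\rceil$. Then $\mathbb P(E)\ge\mathbb Q(E)-3\epsilon$ for every event $E$ determined by $(G,\pi)$.*

**Proof.** Fix $\pi$ and $(i,t)\in\mathcal P$. Condition on $W_{i,\le t}$, and suppose $p=p_{i,t}^t>0$. The labelled subtrees $X_1,\dots,X_q$ rooted at the children of the planted node of level $t$ are independent. The indices $\iota_{i,>t}$ are uniform and independent of $L_i$.

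Now condition further on $\chi_{i,t}=1$, an event of probability $p$ determined by $L_i$. The new law of $(X_1,\dots,X_q)$ has relative entropy at most $\ln(1/p)$ with respect to the old one. Relative entropy with respect to a product law is at least the sum of the marginal relative entropies [22]. So the new law of $(\iota_{i,>t},X_{\iota_{i,t+1}})$ has relative entropy at most $\ln(1/p)/q$.

This pair determines $W_{i,>t}$, and $p^s_{i,t}/p$ is the new density of $(W_{i,t+1},\dots,W_{i,s})$. Pinsker's inequality gives

$$\mathbb E\big[\,|p^s_{i,t}/p-1|\ \big|\ W_{i,\le t}\big]\le\sqrt{2\ln(1/p)/q}\qquad(s>t).\tag{9}$$

Put $r_{i,t}=p^{t+1}_{i,t}/p^t_{i,t}$ for $t<T_i$, and $r_{i,T_i}=p^H_{i,T_i}/p^{T_i}_{i,T_i}$. As long as the denominators are positive, (7) gives

$$p^t_{i,t}=\prod_{s\le t}\sigma_{i,s}\prod_{s<t}r_{i,s},\qquad p^H_{i,T_i}=\prod_{s\le T_i}\sigma_{i,s}r_{i,s}.\tag{10}$$

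Work under $\mathbb Q$ and evaluate these quantities at the realized transcript. For each agent, test in order of $t$ whether $\sigma_{i,t}\ge\epsilon_1/K$ and then whether $r_{i,t}\ge1-\epsilon_1$. Stop at the first failure.

A test of the first kind fails with probability at most $\epsilon_1$. Whether the second test at $(i,t)$ is reached is determined by $(\pi_{\preceq(i,t)},W_{i,\le t})$. If it is reached, then $p^t_{i,t}\ge(\epsilon_1/2K)^H$ by (10), so the right side of (9) is at most $\epsilon_1^2$. By (Q1) and Markov's inequality, this test also fails with probability at most $\epsilon_1$.

Thus all tests pass with $\mathbb Q$-probability at least $1-2\epsilon$. In that case (8) and (10) give $\mathbb P(\pi\mid G,W)\ge(1-\epsilon)\mathbb Q(\pi\mid G,W)$, and the claim follows. $\square$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Under Assumption 1, if $0<\epsilon<1$ and*

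$$n\ge C\epsilon^{-2}\,T\,\big(m+\ln(TSn/\epsilon)\big),\tag{11}$$

*then $\mathcal E_n(S)\ge\vartheta-\epsilon R\bar M$. Consequently, if $S(n)/n\to\infty$ and $\ln S(n)=o(n)$, then*

$$\lim_{n\to\infty}\mathcal E_n(S(n))=\vartheta .$$

**Proof.** It suffices to take $\epsilon$ small and prove the bound with $O(\epsilon)$ in place of $\epsilon$, with absolute implied constants. Take an optimal point of (3), its frame from Lemma 2, and tree data as in Lemma 3. For a node $w$ of level $t$ in tree $i$, let $w_1,\dots,w_t=w$ be the path to it, and put

$$U_w=n^{-1/2}\sum_{s\le t}\ell_{i,s}\operatorname{label}(w_s).$$

The planted leaf has $U_w=Jv_i$. Let $\mathcal G$ be the event that, for all $i$ and all nodes $w$ of tree $i$,

$$\|J^\top J-I\|\le\epsilon,\qquad\|U_w\|\le(1+\epsilon)M_i,\qquad\langle U_w,Jz\rangle\le c_i+2\epsilon M_iR.\tag{12}$$

We claim that $\mathbb P(\mathcal G)\ge1-\epsilon$. The first inequality fails with probability at most $\epsilon/2$, by (F2), (11) and $N=O(mT)$. For the second, each fixed $U_w$ has law $N(0,\|u_{i,t}\|^2I/n)$, and $\|u_{i,t}\|\le M_i$.

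For the third, condition on the planted path and on a $G$ satisfying the first inequality. If $w_s$ is the last planted node on the way to $w$, then $\langle U_w,Jz\rangle$ is the sum of $\langle Ju_{i,s},Jz\rangle\le c_i+\epsilon M_iR$ and a centered normal variable of variance at most $2M_i^2R^2/n$.

So each node contributes a failure probability $O(e^{-c\epsilon^2n})$, with $c>0$ absolute. There are at most $mq^H$ nodes, and $\ln q=O(\ln(mTSn/\epsilon))$. The claim follows from (11).

Put $c_i'=(c_i+2\epsilon M_iR)/(1+\epsilon)$. Give agent $i$ no constraints, $f_i=0$, and

$$g_i(x)=\frac1{1+\epsilon}\max\Big\{c_i',\ \ c_i'+M_i(\|x\|-R),\ \ \max_w\langle U_w,x\rangle\Big\}.$$

On $\mathcal G$, each $g_i$ is $M_i$-Lipschitz and is minimized by $x^*=Jz/(1+\epsilon)$, and $\|x^*\|\le R$. Thus Assumption 1 holds with $s_i=0$, and

$$(1+\epsilon)\operatorname{err}(\hat x)\ge\max\Big\{\bar M(\|\hat x\|-R),\ \ \langle Jv,\hat x\rangle-\sum_ic_i'\Big\}.\tag{13}$$

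Since $v\perp\mathcal F$, (Q2) shows that $\langle Jv,\xi\rangle$ has law $N(0,\|v\|^2/n)$ under $\mathbb Q$. By (11) and Lemma 3, $|\langle Jv,\xi\rangle|\le\epsilon\bar M$ with $\mathbb P$-probability at least $1-4\epsilon$.

Suppose that this inequality and $\mathcal G$ both hold. If $\|\hat x\|\ge2R$, the first entry in (13) is at least $R\bar M\ge\vartheta$. Otherwise $|\langle Jv,\hat x\rangle|\le6\epsilon R\bar M$, and the second entry is at least $\vartheta-O(\epsilon)R\bar M$.

Since $\operatorname{err}\ge0$ and $\vartheta\le R\bar M$, the expected error conditional on $\mathcal G$ is at least $\vartheta-O(\epsilon)R\bar M$. Averaging over the seed proves the first statement. The limit follows with Theorem 1. $\square$

### 4.4. Affine Constraints

An affine set has only $O(n^2)$ parameters, and a message of $n$ bits can reveal noticeable information about a vector hidden in it. We therefore prove a weaker transfer than Lemma 3: events that are rare under $\mathbb Q$ remain rare under $\mathbb P$.

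In this subsection we use matrix data. The schedule, the frame and $\delta$ are fixed, and $n\to\infty$. The first lemma says that an agent cannot use its data to choose, from a short list, a small set containing its secrets.

**Lemma 4.** *Fix $i$, $1\le t<H$ and $\eta>0$. Let $(B_l)$ be a family of $e^{o(n^2)}$ Borel sets with $\mathbb P(Y_i\in B_l\mid Y_{i,\le t})\le e^{-\eta n}$ almost surely. Let the index $\hat l$ be a function of $L_i$, $Y_{i,\le t}$ and a random variable independent of $(L_i,Y_i)$. Then the event $Y_i\in B_{\hat l}$ is rare.*

**Proof.** Drop the index $i$. Condition on the independent variable and on all $L_s,\theta_s$ with $s\le t$. Then $\hat l$ depends only on $L=(L_s)_{s>t}$, and the relevant section of each $B_l$ has Gaussian measure at most $e^{-\eta n}$. For such a section $B$, put

$$\nu_L(B)=\mathbb P_\theta\big((L_s\theta_s)_{s>t}\in B\big).$$

It suffices to bound the expectation of the maximum of $\nu_L(B)$ over these sections.

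Choose $\tau\in(0,1/2]$ with $20H\tau^2\le\eta$, and $0<\eta'<\min\{\eta/16,\ c_0\delta\tau^2/4\}$. Let $k=\lfloor\tau^2q/4\rfloor$. Call $L$ *bad for $B$* if all $\|L_s\|\le3\sqrt n$ and $\nu_L(B)>e^{-\eta'n}$.

Draw independent copies $\theta^1,\dots,\theta^k$ of $(\theta_s)_{s>t}$. Let $P^j_s$ be the orthogonal projector onto $\operatorname{span}(\theta^1_s,\dots,\theta^{j-1}_s)$. Let $E_j$ be the event

$$\|P_s^j\theta_s^j\|\le\tau\ \text{ and }\ \|L_sP_s^j\|\le3\sqrt n\ \text{ for all }s>t,\qquad(L_s\theta^j_s)_{s>t}\in B.$$

We estimate the probability of $\bigcap_jE_j$ in two ways.

First fix a bad $L$. Given the earlier copies, $\|P_s^j\theta^j_s\|$ has mean at most $\sqrt{k/q}\le\tau/2$. By (F3), for large $n$,

$$\mathbb P\Big(\bigcap_jE_j\ \Big|\ L\Big)\ge\big(e^{-\eta'n}-2He^{-c_0q\tau^2/4}\big)^k\ge e^{-2\eta'nk}.\tag{14}$$

Next fix all the copies, and condition on the matrices $L_sP^j_s$, $s>t$. These determine $E_1,\dots,E_{j-1}$ and the norm conditions in $E_j$. If those conditions hold, the vectors $L_s\theta^j_s$ are independent with laws $N(\mu_s,(1-\tau_s^2)I)$, where $\tau_s\le\tau$ and $\|\mu_s\|\le3\tau\sqrt n$. The density of such a law with respect to $N(0,I)$ has second moment

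$$(1-\tau_s^4)^{-n/2}\exp\Big(\frac{\|\mu_s\|^2}{1+\tau_s^2}\Big)\le e^{10\tau^2n}.$$

By the Cauchy–Schwarz inequality, $E_j$ has conditional probability at most $(e^{-\eta n}e^{10H\tau^2n})^{1/2}\le e^{-\eta n/4}$. Hence $\mathbb P(\bigcap_jE_j)\le e^{-\eta nk/4}$.

Comparison with (14) shows that $L$ is bad for $B$ with probability at most $e^{-\eta nk/8}$. By (F2) and a union bound,

$$\mathbb E\max_B\nu_L(B)\le e^{-\eta'n}+2He^{-n/2}+e^{o(n^2)}e^{-\eta nk/8}.$$

This is exponentially small, because $k$ grows linearly in $n$. $\square$

**Lemma 5.** *For every sequence of protocols with $S=o(n^2)$ and every $\epsilon>0$, the event $\operatorname{dist}(J^\top\hat x,\mathcal F)>3\epsilon\|\hat x\|$ is rare.*

**Proof.** We may assume $\epsilon\le1$. For $a=(i,t)\in\mathcal P$, let $\mathcal B_a(\eta)$ be the event that $p^s_{i,t}>e^{\eta n}p^t_{i,t}$ for some $s>t$, at the realized transcript. If none of $\mathcal B_{j,1}(\eta),\dots,\mathcal B_{j,t}(\eta)$ occurs, repeated use of (7) gives

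$$p^H_{j,t}\le e^{t\eta n}\prod_{s\le t}\sigma_{j,s}.\tag{15}$$

We show by induction along $\preceq$ that $\mathcal B_a(\eta)$ is rare under $\mathbb P$ for every $\eta>0$.

Fix $a=(i,t)$ and $\eta$. Let $t_j$ be the number of steps of agent $j$ that are $\preceq a$. Then

$$\mathbb P(\pi_{\preceq a}\mid G,L_i)=\chi_{i,t}\prod_{j\ne i}p^H_{j,t_j}.$$

Define a hybrid law $\mathbb Q_a$, with the same distribution of $(G,L_i)$, by

$$\mathbb Q_a(\pi_{\preceq a}\mid G,L_i)=\chi_{i,t}\prod_{j\ne i}\prod_{s\le t_j}\sigma_{j,s}.$$

Here agent $i$ follows the true protocol, and the others use the causal rules. Thus $\pi_{\preceq a}$ is generated from $L_i$, the vectors $Y_{a'}$ with $a'\preceq a$, and fresh randomness.

By (5), each such $e_{a'}$ is a combination of $e_{i,1},\dots,e_{i,t}$ plus a vector orthogonal to all $e_{i,s}$. So under $\mathbb Q_a$, the transcript $\pi_{\preceq a}$ is a function of $L_i$, $Y_{i,\le t}$ and a variable independent of $(L_i,Y_i)$. It takes at most $K^{|\mathcal P|}=e^{o(n^2)}$ values.

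For each fixed transcript, $(p^s_{i,t})_{s\ge t}$ is a nonnegative martingale. By Doob's maximal inequality, the set of $Y_i$ for which it exceeds $e^{\eta n}p^t_{i,t}$ has conditional probability at most $e^{-\eta n}$ given $Y_{i,\le t}$. Lemma 4 therefore gives $\eta'>0$ such that $\mathbb Q_a(\mathcal B_a(\eta))\le e^{-\eta'n}$ for large $n$.

Put $\eta''=\eta'/(2|\mathcal P|)$. Applying (15) with $\eta''$ to the agents $j\ne i$ yields

$$\mathbb P(\mathcal B_a(\eta))\le\sum_{a'\prec a}\mathbb P(\mathcal B_{a'}(\eta''))+e^{|\mathcal P|\eta''n}e^{-\eta'n}.$$

This completes the induction.

By (8) and (15), every event $E$ determined by $(G,\pi)$ satisfies, for every $\eta>0$,

$$\mathbb P(E)\le\sum_{a\in\mathcal P}\mathbb P(\mathcal B_a(\eta))+e^{|\mathcal P|\eta n}\mathbb Q(E).$$

Hence events that are rare under $\mathbb Q$ are rare under $\mathbb P$. By (Q2), $\operatorname{dist}(J^\top\xi,\mathcal F)>\epsilon$ is such an event. Finally, $\|J\|>2$ is rare, and $\xi$ is within $\epsilon$ of $\hat x/\|\hat x\|$. $\square$

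Given reals $y_i$, define model constraints in $\mathbb R^N$ and actual constraints in $\mathbb R^n$ by

$$\begin{aligned}C_i&=\{\zeta:\ \langle e_{i,1},\zeta\rangle=y_i,\ \ \langle e_{i,t},\zeta\rangle=0\ \ (t\ge2)\},\\ \mathcal A_i&=\{x:\ \langle Je_{i,1},x\rangle=y_i,\ \ L_{i,t}^\top x=0\ \ (t\ge2)\}.\end{aligned}\tag{16}$$

**Lemma 6.** *We have $J^\top\mathcal A_i\subset C_i$. For every $\epsilon>0$ there is $\delta>0$ such that, outside a rare event, $\|J\|\le1+\epsilon$ and there is a matrix $\tilde J$ with*

$$J^\top\tilde J=I,\qquad\|\tilde J\|\le1+\epsilon,\qquad\tilde JC_i\subset\mathcal A_i\ \text{ for all }i.$$

**Proof.** The first inclusion follows from $Y_{i,t}=L_{i,t}\theta_{i,t}$. Let $\Pi$ project onto the orthogonal complement of all columns of all $Z_{i,t}$. It is independent of $G$ and has rank at least $n-mHq$. For small $\delta$, (F2) gives $\|J\|\le1+\epsilon$ and $J^\top\Pi J\succeq(1+\epsilon)^{-2}I$ outside a rare event.

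Put $\tilde J=\Pi J(J^\top\Pi J)^{-1}$. Then $J^\top\tilde J=I$ and $\tilde J^\top\tilde J=(J^\top\Pi J)^{-1}$. By (6), $L_{i,t}^\top\tilde J\zeta=\sqrt n\,\langle e_{i,t},\zeta\rangle\theta_{i,t}$ for $t\ge2$, which gives the last inclusion. $\square$

**Theorem 3.** *Fix the schedule, $R$, the $M_i$ and $\epsilon>0$. For all large $n$ there is a distribution on affine instances satisfying Assumption 1 with the following property. For every sequence of randomized protocols with $S=o(n^2)$ and every constant $\bar R$, the event*

$$\operatorname{err}(\hat x)\le\vartheta_{\rm aff}-\epsilon\quad\text{and}\quad\|\hat x\|\le\bar R$$

*is rare.*

**Proof.** Choose $\epsilon_0>0$ with $(1+\epsilon_0)^{-2}\vartheta_{\rm aff}\ge\vartheta_{\rm aff}-\epsilon/2$. Take an optimal point of the affine program and its frame, and replace $z$ by $z/(1+\epsilon_0)$. Use (16) with $y_i=\langle e_{i,1},z\rangle$, so that $z\in\bigcap_iC_i$ by Lemma 2.

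Apply Lemma 6 with $\epsilon_0$ and condition on its conclusion. Rare events remain rare under this conditioning. The point $\tilde Jz$ lies in every $\mathcal A_i$ and has norm at most $R$, so Assumption 1 holds.

Each $v_i$ is normal to $C_i$, and $\|v_i\|\le M_i$. Therefore

$$(1+\epsilon_0)\operatorname{err}(\hat x)\ge\sum_iM_i\operatorname{dist}(J^\top\hat x,C_i)\ge\sum_i\langle v_i,J^\top\hat x-z\rangle=\langle v,J^\top\hat x\rangle+\frac{\vartheta_{\rm aff}}{1+\epsilon_0}.$$

Since $v\perp\mathcal F$, Lemma 5 shows that it is rare to have both $\|\hat x\|\le\bar R$ and $|\langle v,J^\top\hat x\rangle|\ge\epsilon/2$. $\square$

**Remark 1.** Neither limit on the message length can be raised when the corresponding program has positive value. By (F1), $2^{Cn}$ bits describe $F_i-F_i(0)$ on the ball of radius $R$ to any fixed accuracy, if $C$ is large. For affine instances, $\operatorname{dist}(x,\mathcal A_i)=\|P_ix-P_ix^*\|$, where $P_i$ projects onto the row space of $A_i$. Agent $i$ knows $P_i$ and $P_ix^*$, and $Cn^2$ bits describe both to any fixed accuracy in norm. In either case, relaying these descriptions to agent 1 makes the error arbitrarily small.

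## 5. Explicit Rates on Fixed Graphs

Let the agents form a connected undirected graph of diameter $D\le T$, with neighbors exchanging messages in every round. Then $(j,s)\preceq(i,t)$ exactly when $t-s$ is at least the graph distance between $i$ and $j$.

**Corollary 1.** *Let $\varphi_i\in\{0,\dots,D\}$ differ by at most one across each edge. Let $|w_i|\le M_i$ and $\sum_iw_i=0$. Then*

$$\vartheta\ \ge\ \vartheta_{\rm aff}\ \ge\ \frac{R\sum_iw_i\varphi_i}{T+2D+1}.$$

**Proof.** Put $k=T+2D+1$. Let $\mathbf 1_l\in\mathbb R^k$ have its first $l$ entries equal to one and the others zero. In $\mathbb R^k\times\mathbb R^k$, set

$$u_{i,t}=\frac{w_i}{\sqrt{2k}}\big(\mathbf 1_{t+\varphi_i},\ \mathbf 1_{t+D-\varphi_i}\big)\quad(t\le T_i),\qquad z=\frac R{\sqrt{2k}}(-\mathbf 1_k,\mathbf 1_k).$$

Define $v_i$ by the first formula with $t=T+D+1$. Then (3a) holds.

If $(j,s)\preceq(i,t)$, then $s\pm\varphi_j\le t\pm\varphi_i$. So $u_{j,s}$ and $v_i-u_{i,t}$ have disjoint supports, which gives (3b). The vector $v$ vanishes on the first $T+D+1$ entries of each block, which gives (3c). Finally, $\langle u_{i,t},z\rangle=Rw_i(D-2\varphi_i)/(2k)$ does not depend on $t$. Take this value as $c_i$. $\square$

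On a path with $M_i=M$, the bound is $MR\lfloor m^2/4\rfloor/(T+2m-1)$. This is the order proved for span methods in [6]. By Theorems 2 and 3, it holds for all protocols in the regimes of those theorems.

Lemma 5 applies to every frame, so it also transfers lower bounds that do not come from (3). We apply it to Nesterov's chain [23], split between two groups of agents as in [4,5].

**Corollary 2.** *Let $V_0,V_1$ be sets of $s$ agents each, at graph distance $d\ge1$. Let $\beta>\mu>0$ and $0<\epsilon<1$, and put*

$$\kappa=1+\frac{2s}m\Big(\frac\beta\mu-1\Big),\qquad\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*For fixed $T$ and all large $n$, there are random $\mu$-strongly convex, $\beta$-smooth quadratics $f_i$ on $\mathbb R^n$ with the following property. If $x^*$ minimizes $\sum_if_i$, then every sequence of randomized protocols with $S=o(n^2)$ satisfies, outside a rare event,*

$$\|\hat x-x^*\|\ge(1-\epsilon)\,\rho^{\lfloor T/d\rfloor+1}\,\|x^*\|>0.$$

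**Proof.** Let $\mathbf e_1,\dots,\mathbf e_{N_0}$ be orthonormal. Put $\mathbf a_0=\mathbf e_1$ and $\mathbf a_l=(\mathbf e_l-\mathbf e_{l+1})/\sqrt2$ for $1\le l<N_0$. With $H$ large enough, set $e_{i,1+ld}=\mathbf a_l$ for $i\in V_{l\bmod2}$. Fill all other positions with new orthogonal directions.

Among the earlier chain vectors, only $\mathbf a_{l-1}$ is not orthogonal to $\mathbf a_l$. No step carrying $\mathbf a_{l-1}$ precedes a step $(i,t)$ with $i\in V_{l\bmod2}$ and $t<1+ld$. Hence this is a frame. Moreover, $\mathcal F\perp\mathbf e_l$ for $l>\lfloor T/d\rfloor+1$.

Use (16) with $y_i=1$ on $V_0$ and $y_i=0$ elsewhere. Define

$$f_i(x)=\frac\mu2\|x\|^2+\frac{\beta-\mu}2\operatorname{dist}(x,\mathcal A_i)^2,\qquad\Phi(\zeta)=\frac{m\mu}2\|\zeta\|^2+\frac{\beta-\mu}2\sum_i\operatorname{dist}(\zeta,C_i)^2.$$

The minimizer $\zeta^*$ of $\Phi$ is nonzero and vanishes on the new directions. With the convention $\zeta^*_{N_0+1}=\zeta^*_{N_0}$, its other coordinates satisfy $\zeta^*_{l-1}+\zeta^*_{l+1}=(\rho+\rho^{-1})\zeta^*_l$ for $2\le l\le N_0$. Thus $\zeta_l^*$ is proportional to $\rho^l+\rho^{2N_0+1-l}$. Fix $N_0$ so large that

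$$\operatorname{dist}(\zeta^*,\mathcal F)\ge(1-\epsilon/2)\,\rho^{\lfloor T/d\rfloor+1}\|\zeta^*\|.$$

Apply Lemmas 5 and 6 with a small $\epsilon_0$, and let $f=\sum_if_i$. Outside a rare event,

$$\Phi(J^\top x)\le(1+\epsilon_0)^2f(x),\qquad f(\tilde J\zeta)\le(1+\epsilon_0)^2\Phi(\zeta)$$

for all $x$ and $\zeta$. So $f(\tilde J\zeta^*)-\min f=O(\epsilon_0)$, with constants independent of $n$. Strong convexity gives $\|x^*-\tilde J\zeta^*\|=O(\sqrt{\epsilon_0})$, and hence $\|x^*\|=\|\zeta^*\|+O(\sqrt{\epsilon_0})$.

If $\|\hat x\|\ge2\|x^*\|$, the claim is immediate. Otherwise Lemma 5 gives

$$\|\hat x-x^*\|\ge\frac{\|J^\top\hat x-\zeta^*\|}{1+\epsilon_0}-O(\sqrt{\epsilon_0})\ge\operatorname{dist}(\zeta^*,\mathcal F)-O(\sqrt{\epsilon_0}).$$

A sufficiently small $\epsilon_0$ completes the proof. $\square$

For two agents, $\kappa=\beta/\mu$. On a path with $m=3s$ agents and $\beta\ge2\mu$, take the two outer thirds as $V_0$ and $V_1$. A small relative error $\varepsilon$ then requires $\Omega(m\sqrt{\beta/\mu}\,\ln(1/\varepsilon))$ rounds in sufficiently high dimension. This is the order proved for span methods in [5].

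## 6. Conclusions

For a fixed, known schedule and in high dimension, linear proximal methods attain the smallest worst-case error for problem (1) that any protocol with subexponential messages can attain. For private affine constraints, linear projection methods do the same among protocols with $o(n^2)$-bit messages and bounded output. In these worst cases, sketching, second-order information and randomization give no advantage until the messages are long enough to carry an approximation of the local problem itself.

Theorem 3 and Corollary 2 give no explicit dimension, and we do not know whether a polynomial one suffices. We also do not know whether the bound on the output in Theorem 3 can be removed. Finally, the lower bounds do not apply to classes of costs and constraints with short descriptions, such as the test problem of [1].
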